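# Optimal Regret Guarantees for Neural Reinforcement Learning in Arbitrary Finite POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observable Markov decision process (POMDP) can be attacked by treating a window of recent history, called a superstate, as if it were the state. Huang et al. (2026) showed that policy mirror descent with a neural critic then has regret $\widetilde O(N^{5/6})$ in $N$ steps. Their guarantee needs filter stability, a concentrability bound, and a bound on the distance from the initial network to a good critic. We remove all three conditions and reach the optimal rate. Our contributions are as follows. i) We construct a superstate MDP with *known* transitions that exactly reproduces the truncated values of every POMDP of a given size, so that only a linear reward remains unknown. ii) We prove that neural temporal-difference learning evaluates policies on this MDP with no representability assumption. iii) We give a policy mirror descent algorithm with regret $O(\sqrt N)$, free of logarithmic factors, on every finite discounted POMDP. iv) We prove a matching lower bound in $N$. With $S$ states, $A$ actions and at most $SA$ observations, our constant is a polynomial of degree $O(S^2A)$ in the effective horizon, and the lower bound shows that degree $\Omega(S^2A)$ is necessary.

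## 1 Introduction

In reinforcement learning (RL) under partial observability, a good action may depend on the whole past. Finite-memory methods keep only the last $\ell$ action–observation pairs and run an MDP algorithm on these superstates. Huang et al. (2026) analyzed this approach for policy mirror descent (PMD) with a neural temporal-difference (TD) critic. Their $\widetilde O(N^{5/6})$ bound leaves two gaps.

1) **The constants depend on the window.** Sublinear regret is obtained with $\ell\asymp\log N$, while the concentrability coefficient and the critic radius are treated as bounded. If the optimal policy is deterministic, the coefficient is at least $(1-\gamma)(\gamma A)^\ell$, where $\gamma$ is the discount factor (Appendix E). This is a power of $N$ whenever $\gamma A>1$.

2) **The rate is far from $\sqrt N$.** Square-root regret for POMDPs is known under additional structure, such as observations that reveal the latent state distribution (Liu et al., 2022).

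These gaps lead to the following question.

> **(Q)**: Can a finite-memory PMD method with a neural critic achieve $O(\sqrt N)$ regret on *every* finite discounted POMDP?

There are two obstacles.

- **Too many superstates.** Their number is a power of $N$, so they cannot be learned one by one. The latent model need not be identifiable either.
- **Exploration without coverage.** The learner must decide which histories to visit, and informative histories may be costly.

Our results address them in four steps.

- **Exact reduction (Theorem 1).** The $h$-step law of any POMDP is a signed combination of polynomially many fixed models. This converts unknown dynamics into an unknown linear reward.
- **Unconditional critic bound (Theorem 2).** Neural TD with an explicit projection radius is accurate in the supremum norm.
- **Optimal regret (Theorem 3).** PMD with an exploration bonus has regret $O(\sqrt N)$, assuming only bounded rewards.
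- **Lower bound (Theorem 4).** The rate is optimal, and so is the order of the exponent of the horizon, even under filter stability.

Our algorithm differs from that of Huang et al. It uses an upper bound on the number of latent states. It spends real trajectories on reward estimation and trains the critic on simulated transitions. Separately, we show that their own algorithm attains $\widetilde O(N^{4/5})$ under their assumptions once it is retuned (Proposition 1).

## 2 Related Work

Three lines of work bear on our results.

**1) Finite-memory learning for POMDPs.** Window methods under filter stability were analyzed by Kara and Yüksel (2023), Cayci et al. (2024) and Anjarlekar et al. (2025). Huang et al. (2026) is the closest work, and we use its model and sampling scheme. For strictly positive kernels, Jordan and Kamgarpour (2026) need $\widetilde O(\varepsilon^{-2-\eta})$ samples to find an $\varepsilon$-optimal policy, where $\eta>0$ pays for the growing window. Under a Doeblin condition, Tan and Xu (2026) obtain regret $\widetilde O(N^{3/4})$ plus planning errors, or $\widetilde O(\sqrt N)$ plus these errors given offline data with coverage. The last two papers work without resets, so our results do not subsume theirs.

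**2) Exploration in POMDPs.** Learning takes exponentially many samples when the number of states grows with the horizon (Krishnamurthy et al., 2016). Positive results cover revealing POMDPs (Liu et al., 2022) and latent MDPs with few contexts (Kwon et al., 2024). For multi-step revealing POMDPs, Chen et al. (2023) rule out square-root regret with polynomial constants by making information costly, a principle that our lower bound also uses. We know of no earlier square-root bound for all finite discounted POMDPs.

**3) Neural TD and policy optimization.** Our critic analysis follows Cai et al. (2019), with the neuron-wise projection of Cayci et al. (2023). Bonuses in PMD appear in Cai et al. (2020). Our induction over phases is modeled on Simchi-Levi and Xu (2022). The bonus is related to the log-determinant barriers of Foster et al. (2020) and Hu et al. (2026). The reduction combines three classical tools: maximum-volume interpolation, as in barycentric spanners (Awerbuch and Kleinberg, 2008); a reference measure for filtering (Elliott et al., 1995); and least-squares estimation of a density ratio (Kanamori et al., 2009).

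## 3 Problem Statement and Preliminaries

**1) POMDP model.** There are $S\ge2$ latent states, a set $\mathcal A$ of $A\ge2$ actions, and a finite observation set $\mathcal O$. The initial law $\nu$, the transition kernel $P$, the observation kernel $\Phi$ and the rewards $r(s,a)\in[0,1]$ are unknown. An upper bound on $S$ suffices, since unreachable states can be added. The discount is $\gamma\in(0,1)$, and $\tau=1/(1-\gamma)$ is the effective horizon.

For a history $H=(a_0,o_1,\dots,a_{h-1},o_h)$ of length $|H|=h$, put

$$p(H,s_h)=\sum_{s_0,\dots,s_{h-1}}\nu(s_0)\prod_{k<h}P(s_{k+1}\mid s_k,a_k)\,\Phi(o_{k+1}\mid s_{k+1}),\qquad p(H)=\sum_sp(H,s).\tag{1}$$

A policy $\pi$ maps histories to distributions on $\mathcal A$. Let $\pi[H,a]$ be the product of the probabilities it assigns to the actions in $H$ and then to $a$. We write $V^\pi$ for its discounted value from the empty history, and $V^*=\sup_\pi V^\pi$.

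**2) Sampling and regret.** At each step, with probability $1-\gamma$, the state is redrawn from $\nu$ and the history is cleared. Otherwise an action is executed, and the learner sees its reward and the next observation. An *episode* consists of $L$ executed actions followed by a reset, so $\mathbb P(L>h)=\gamma^{h+1}$ and $\mathbb E[L+1]=\tau$. Policies change only between episodes. If $\pi_{(k)}$ is the policy in force at step $k$, the regret over $N\ge2$ steps is

$$R_N=\sum_{k=0}^{N-1}\mathbb E\big[V^*-V^{\pi_{(k)}}\big].$$

**3) Superstates.** We use the window length $\ell=\lceil\log N/(2\log(1/\gamma))\rceil$. A window that is not yet full contains the entire history. Let $\mathsf B$ be the set of these windows, that is, of histories of length less than $\ell$. Our policies act uniformly on full windows. Define

$$J(\pi)=\sum_{B\in\mathsf B,\,a}\gamma^{|B|}\,\pi[B,a]\sum_sp(B,s)\,r(s,a),\qquad\text{so that}\qquad J(\pi)\le V^\pi\le J(\pi)+\tau N^{-1/2}.\tag{2}$$

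Huang et al. measure regret with a surrogate value $\tilde V^\pi$ in place of $V^\pi$. Their surrogate MDP agrees with the POMDP for the first $\ell$ steps, so $\tilde V^\pi$ also satisfies (2). Our upper bound therefore holds for both definitions.

**4) Neural function approximation.** Let $\mathsf X=\mathsf B\times\mathcal A$ and $M=|\mathsf X|\le2(A|\mathcal O|)^\ell$. We encode $x=(B,a)$ by $\ell$ one-hot blocks: one for $a$, and $\ell-1$ for the pairs of $B$, padded with blanks. Scaling by $\ell^{-1/2}$ gives unit vectors $\psi(x)$ with $0\le\langle\psi(x),\psi(x')\rangle\le1-1/\ell$ for $x\ne x'$. The critic is the network

$$F(x;W)=\frac1{\sqrt m}\sum_{j=1}^mc_j\,\mathrm{ReLU}\big(\langle W_j,\psi(x)\rangle\big)$$

of even width $m$. For $j\le m/2$ we fix $c_j=1=-c_{j+m/2}$ and draw $W_j^0=W_{j+m/2}^0\sim\mathcal N(0,I)$ independently. Thus $F(\cdot\,;W^0)=0$.

## 4 Theory and Algorithm Design via a Reference Superstate MDP

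### 4.1 An Exact POMDP-to-Superstate MDP Reduction

Every probability vector on $k$ points can be written as $(u_1,(1-u_1)u_2,\dots,\prod_{i<k}(1-u_i))$ with $u\in[0,1]^{k-1}$. Doing so for all rows of $P$ and $\Phi$ parametrizes the kernels by $[0,1]^D$, where

$$D=SA(S-1)+S(|\mathcal O|-1).$$

Let $Z_h\subset[0,1]$ consist of $h+1$ points that maximize the absolute Vandermonde determinant. These are the Fekete, or Gauss–Lobatto, nodes. An *anchor of level $h$* is a model with parameter in $Z_h^D$ and a deterministic initial state. The set $I_h$ of these anchors has $S(h+1)^D$ elements. Write $p_i$ for the quantity (1) under anchor $i$, and define

$$\omega_h=(h+1)(h+2)|I_h|,\qquad\bar p(B)=\sum_{h<\ell}\frac1{\omega_h}\sum_{i\in I_h}p_i(B)+\frac{|\mathcal O|^{-|B|}}{\ell+1}.$$

The weights sum to one, so $\bar p$ is the observation law of a known mixture of POMDPs.

The **reference superstate MDP** starts at the empty history. Under action $a$ it moves from $B$ to the extended history $B'=B\,\|\,(a,o)$ with probability $\bar p(B')/\bar p(B)$. It terminates after $\ell$ actions. We write $\bar{\mathbb E}^\pi$ for expectations in this MDP. For $g:\mathsf X\to\mathbb R$, set

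$$\mathcal J^\pi(g)=\bar{\mathbb E}^\pi\sum_{h<\ell}\gamma^h\omega_h\,g(B_h,a_h).$$

For $|B|=h$, define known features of dimension $n_h=SA|I_h|$ by

$$\phi(B,a)_{i,s,a'}=\mathbf 1\{a'=a\}\,\frac{p_i(B,s)}{\omega_h\,\bar p(B)},\qquad i\in I_h.$$

These are posterior probabilities in the mixture, so $\|\phi\|_1\le1$.

**Theorem 1 (Exact Reduction).** *For every POMDP there are vectors $w_h\in[-1,1]^{n_h}$ such that $f(B,a)=\langle w_{|B|},\phi(B,a)\rangle$ satisfies, for $|B|=h<\ell$,*

$$p(B)\le\omega_h\bar p(B),\qquad\sum_sp(B,s)\,r(s,a)=\omega_h\bar p(B)f(B,a).\tag{3}$$

*Consequently $0\le f\le1$, and $J(\pi)=\mathcal J^\pi(f)$ for every policy $\pi$.*

The proof is in Appendix A. The number of histories grows exponentially in $h$, but $n_h$ and $\omega_h$ grow only polynomially. Discounting therefore makes the following constant finite:

$$\Xi=\sum_{h\ge0}\gamma^{(h-1)/2}\omega_hn_h\;\le\;\gamma^{-1/2}S^3A\,(2D+2)!\,(2\tau)^{2D+3}.\tag{4}$$

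### 4.2 Policy Optimization Algorithm Design

**1) Policy evaluation.** The critic will see rewards $\bar r(B,a)=\omega_{|B|}g(B,a)$ with $0\le g\le17$. Their action values at depth $h$ lie in $[0,U_h]$, where $U_h=17\sum_{k=h}^{\ell-1}\gamma^{k-h}\omega_k$. Put

$$i_0=\lceil\ell\log(2M)\rceil,\qquad R=13(2i_0+1)^2M\max_hU_h,\qquad\mathcal W=\Big\{W:\max_j\|W_j-W_j^0\|_2\le R/\sqrt m\Big\}.$$

Termination is represented by an absorbing pair with zero reward and $\psi=0$.

> **Algorithm 1: Policy Evaluation.** Input: a policy $\pi$ and a reward $\bar r$.
>
> 1. Draw a fresh initialization $W^0$ and set $\eta=1/(3\sqrt K)$.
> 2. For $k=0,\dots,K-1$:
>    - Draw a uniform pair in $\mathsf X$ and an integer $i\ge0$ with probability $(1-\gamma)\gamma^i$. Advance the pair $i$ steps in the reference MDP under $\pi$ to get $x$, and one further step to get $x'$.
>    - Set $\delta_k=F(x;W^k)-\bar r(x)-\gamma F(x';W^k)$.
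>    - Set $W^{k+1}=\mathrm{Proj}_{\mathcal W}\big(W^k-\eta\delta_k\nabla_WF(x;W^k)\big)$.
> 3. For a uniform $k<K$, output $\widehat Q=F(\cdot\,;W^k)$, clipped to $[0,U_h]$ at depth $h$.

**2) Policy update.** We work in phases of growing length. Given $\lambda_h>0$ and a matrix $\Gamma\succ0$, the bonus at a pair $x$ of depth $h$ is

$$\beta(\Gamma;x)=\frac{\lambda_h\,\phi(x)^\top\Gamma^{-1}\phi(x)}{1+\lambda_h\,\phi(x)^\top\Gamma^{-1}\phi(x)}\in[0,1).$$

> **Algorithm 2: Policy Update.** Set $\hat f_0=0$. For phases $j=0,1,\dots$, until $N$ steps have elapsed:
>
> 1. Set $T=4^j$ and let $\pi_1$ be uniform. For $h<\ell$, set $\lambda_h=(\gamma^{h+1}T)^{-1/2}$, $\kappa_h=U_h^{-1}\sqrt{8(\log A)/T}$ and $\Gamma_{1,h}=\lambda_h^2I$.
> 2. For $t=1,\dots,T$, with $h$ ranging over all depths:
>    - Set $g_t=\hat f_j+16\beta(\Gamma_{t,h};\cdot)$. Obtain $\widehat Q_t$ from Algorithm 1 with policy $\pi_t$ and reward $\omega_hg_t$.
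>    - Play one POMDP episode with $\pi_t$. If it executes more than $h$ actions, set $y_{t,h}=r_h\,\phi(B_h,a_h)/(\gamma^{h+1}\omega_h)$. Otherwise set $y_{t,h}=0$.
>    - Compute $\Sigma_{t,h}=\bar{\mathbb E}^{\pi_t}[\phi(B_h,a_h)\phi(B_h,a_h)^\top]$, and set $\Gamma_{t+1,h}=\big(\Gamma_{t,h}+\lambda_h(\Sigma_{t,h}+\lambda_h^2I)\big)/(1+\lambda_h)$.
>    - Set $\pi_{t+1}(a\mid B)\propto\pi_t(a\mid B)\exp\big(\kappa_{|B|}\widehat Q_t(B,a)\big)$.
> 3. Set $\Lambda_h=\lambda_h^2I+\frac1T\sum_t\Sigma_{t,h}$ and $\hat w_h=\Lambda_h^{-1}\frac1T\sum_ty_{t,h}$. Let $\hat f_{j+1}$ be $\langle\hat w_h,\phi\rangle$ clipped to $[0,1]$.

Two features of this design remove logarithmic factors. The policies of a phase do not depend on that phase's episodes, so second moments suffice for estimation. The matrices $\Gamma_{t,h}$ forget geometrically, so the usual log-determinant cost becomes a lower-order term.

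### 4.3 Finite-Time Convergence and Regret Analysis

**1) Neural TD critic.** We first bound the evaluation error.

**Theorem 2 (Critic Error Bound).** *Let $Q$ be the action value of any policy in the reference MDP, for a reward $\omega_{|B|}g(B,a)$ with $0\le g\le17$. Algorithm 1 satisfies*

$$\mathbb E\|\widehat Q-Q\|_\infty^2\le6\tau^2M\Big(\frac{R^2}{\sqrt K}+\frac{6R^3}{\sqrt m}\Big).$$

The proof is in Appendix B. From now on, $K$ and $m$ are chosen so that the right side is at most $1/(16\tau^2N)$. For fixed $S,A,|\mathcal O|,\gamma$, both are polynomial in $N$, and so is the number of arithmetic operations in Algorithm 2.

**2) Policy update.** Our main result is the following.

**Theorem 3 (Regret Bound).** *For every POMDP with at most $S$ states and rewards in $[0,1]$, and every $N\ge2$, Algorithm 2 satisfies*

$$R_N\le400\,\tau\,\Xi\,\sqrt N.$$

The proof is in Appendix C. The constant depends only on $S,A,|\mathcal O|$ and $\gamma$. The guarantee compares with the earlier one as follows.

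| | Huang et al. (2026), Corollary 2 | Theorem 3 |
|---|---|---|
| Regret | $\widetilde O(N^{5/6})$ | $O(\sqrt N)$ |
| Value of learned policies | surrogate | true or surrogate |
| Filter stability | assumed | not needed |
| Concentrability | assumed | not needed |
| Good critic within radius $O(1)$ | assumed | not needed |
| Bound on $S$ | not used | used |

The policy in force at a uniformly random step has expected suboptimality $R_N/N$. This gives a sample complexity bound.

**Corollary 1 (Sample Complexity).** *In every finite discounted POMDP, $O(\tau^2\Xi^2\varepsilon^{-2})$ steps suffice to output a policy $\hat\pi$ with $\mathbb E[V^*-V^{\hat\pi}]\le\varepsilon$.*

If no bound on $S$ is known, one can let the bound grow slowly with $N$. For any prescribed $\xi(N)\to\infty$, this gives $R_N\le\xi(N)\sqrt N$ on each fixed POMDP for all large $N$.

**3) Optimality.** A POMDP is *$\rho$-filter stable* if, for every $n$, any two histories with the same last $n$ pairs have beliefs within $(1-\rho)^n$ in total variation. This is the stability assumption of Huang et al.

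**Theorem 4 (Lower Bound).** *Let $S\ge15$, $A\ge8$ and $d=(S-14)^2(A-7)$. There is $c=c(S,A)$ with the following property. For all $\gamma,\rho\in(0,1)$, all integers $q\ge2$ and all $N\ge N_0(S,A,\gamma,\rho,q)$, every learner has*

$$R_N\ge\tfrac1{40}\,\gamma^{cq\log q}\,q^{d/2}\sqrt N$$

*on some $\rho$-filter stable POMDP with $S$ states, $A$ actions and a constant observation. This holds even if the learner may force additional resets.*

The proof is in Appendix D. For $\gamma\ge2/3$, take $q=\lfloor\tau/\log\tau\rfloor$. Then $q\log q\le\tau$ and $\gamma^\tau\ge1/4$, which yields the next statement.

**Corollary 2 (Minimax Regret).** *For $S\ge15$, $A\ge8$, $\gamma\ge2/3$ and all sufficiently large $N$,*

$$c_1(\tau/\log\tau)^{d/2}\sqrt N\;\le\;\inf_{\text{learner}}\ \sup_{\text{POMDP}}R_N\;\le\;c_2\,\tau^{2D+4}\sqrt N,$$

*where $c_1,c_2>0$ depend only on $S,A,|\mathcal O|$. If $|\mathcal O|\le SA$, both exponents are $\Theta(S^2A)$.*

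**4) The algorithm without bonuses.** When the assumptions of Huang et al. do hold, their bound has no explicit dependence on $S$. Its exponent can also be lowered. Let $\tilde V^\pi$, $\tilde Q^\pi$ and $\mu^\pi$ denote values and normalized discounted occupancies in their surrogate MDP. Let $\tilde\pi^*$ be optimal there, and put $C_t=\sum_x\mu^{\tilde\pi^*}(x)^2/\mu^{\pi_t}(x)$.

**Proposition 1 (Constant Step Size).** *Start from the uniform policy and set $\pi_{t+1}\propto\pi_te^{\kappa\widehat Q_t}$, with $\kappa=\log(1/\gamma)/(8Q_{\max})$. Suppose that $|\widehat Q_t|\le Q_{\max}$, $\mathbb E\|\widehat Q_t-\tilde Q^{\pi_t}\|_{\mu^{\pi_t}}^2\le\varepsilon_K$ and $\mathbb EC_t\le\bar C$ for all $t$. Then, with $N=TK$ and $c_\gamma$ depending only on $\gamma$,*

$$K\sum_{t<T}\mathbb E\big[\tilde V^{\tilde\pi^*}-\tilde V^{\pi_t}\big]\le c_\gamma\Big(K(1+Q_{\max}\log A)+N\sqrt{\bar C\varepsilon_K}\Big).$$

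Under its hypotheses, Corollary 1 of Huang et al. gives $\varepsilon_K=\widetilde O(K^{-1/2})$ for polynomial width and a logarithmic window, with $Q_{\max}=\widetilde O(1)$. The choice $K=N^{4/5}$ then gives regret $\widetilde O(N^{4/5})$.

## 5 Conclusion

Every finite discounted POMDP can be learned with $O(\sqrt N)$ regret by finite-memory PMD with a neural TD critic, and this rate is optimal. The statistical gain comes from the reduction and the bonus, so any evaluator as accurate as Algorithm 1 would also serve.

The result is theoretical. The constant is very large, as Theorem 4 shows it must be. The polynomial bounds on width and running time have degree growing with $\log(A|\mathcal O|)/\log(1/\gamma)$. Determining the exact exponent of $\tau$ in Corollary 2 remains open.

# Appendix

## A Proof of the Exact Reduction

**Proof of Theorem 1.** Fix $h$, and let $l_z$, for $z\in Z_h$, be the Lagrange basis polynomials. The number $l_z(u)$ is the Vandermonde determinant with $z$ replaced by $u$, divided by the original determinant. By maximality, $|l_z|\le1$ on $[0,1]$.

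Each entry of $P$ or $\Phi$ is affine in each coordinate of the parameter $u\in[0,1]^D$. Each coordinate enters only one of the two kernels. So for $|B|=h$, the expression (1) has degree at most $h$ in each coordinate. It is also linear in $\nu$. Interpolation on $Z_h^D$ is therefore exact:

$$p(B,s)=\sum_{i\in I_h}\theta_i\,p_i(B,s),\qquad\theta_{(s_0,z)}=\nu(s_0)\prod_{k=1}^Dl_{z_k}(u_k)\in[-1,1].$$

Summing over $s$ gives $p(B)\le\sum_{i\in I_h}p_i(B)\le\omega_h\bar p(B)$. The choice $(w_h)_{i,s,a}=\theta_ir(s,a)$ gives the identity in (3). These two facts imply $0\le f\le1$.

The reference MDP visits $(B,a)$ with probability $\pi[B,a]\bar p(B)$. Substituting (3) into the definition of $J$ gives $J(\pi)=\mathcal J^\pi(f)$. ∎

**Proof of (4).** We have

$$\omega_hn_h=S^3A(h+1)^{2D+1}(h+2)\le S^3A\,(2D+2)!\binom{h+2D+2}{2D+2}.$$

Now apply $\sum_h\binom{h+k}kx^h=(1-x)^{-k-1}$ at $x=\sqrt\gamma$, and use $1-\sqrt\gamma\ge1/(2\tau)$. ∎

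The definition of $\Xi$ also shows that $\Xi\ge\tau$, which we use below.

## B Proof of Critic Convergence

On $\mathcal W$ we have $\|\nabla_WF\|\le1$ and $\|W-W^0\|\le R$. Hence $|F|\le R$ and $|\delta_k|\le3R$.

**Step 1. The tangent kernel.** For $z\sim\mathcal N(0,I)$, let $\chi_x(z)=\mathbf 1\{\langle z,\psi(x)\rangle>0\}\psi(x)$ and $\mathsf K(x,x')=\mathbb E\langle\chi_x(z),\chi_{x'}(z)\rangle$. With $u=\langle\psi(x),\psi(x')\rangle$, the Gaussian orthant formula gives

$$\mathsf K(x,x')=\frac u4+\frac{u\arcsin u}{2\pi}=\frac u4+\frac1{2\pi}\sum_{i\ge0}\frac{\binom{2i}i}{4^i(2i+1)}u^{2i+2}.$$

Every entrywise power of a Gram matrix is positive semidefinite. The power $2i_0+2$ has unit diagonal and off-diagonal entries at most $1/(2M)$, so it dominates $I/2$. Since $\binom{2i}i\ge4^i/(2i+1)$, we get $\|\mathsf K^{-1}\|\le13(2i_0+1)^2$. Thus $\alpha=\mathsf K^{-1}Q$ satisfies $\|\alpha\|_1\le M\|\mathsf K^{-1}\|\|Q\|_\infty\le R$.

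**Step 2. A comparator in $\mathcal W$.** Define $W_j^\dagger=W_j^0+c_jm^{-1/2}\sum_x\alpha_x\chi_x(W_j^0)$. Then $W^\dagger\in\mathcal W$. The quantity $\langle\nabla F(x;W^0),W^\dagger-W^0\rangle$ is an average of $m/2$ independent variables that are bounded by $R$ and have mean $Q(x)$. Its expected distance from $Q(x)$ is at most $R\sqrt{2/m}$.

A neuron can change its activation at $x$ within $\mathcal W$ only if $|\langle W_j^0,\psi(x)\rangle|\le R/\sqrt m$. Let $m_x$ count such neurons, so that $\mathbb Em_x\le R\sqrt m$. For all $W,W'\in\mathcal W$,

$$\big|F(x;W')-F(x;W)-\langle\nabla F(x;W),W'-W\rangle\big|\le2Rm_x/m.$$

Apply this to the pairs $(W^0,W^\dagger)$ and $(W,W^\dagger)$. We obtain variables $\zeta_x$, depending only on $W^0$, such that $\mathbb E\zeta_x\le6R^2/\sqrt m$ and

$$\big|\langle\nabla F(x;W),W-W^\dagger\rangle-(F(x;W)-Q(x))\big|\le\zeta_x\qquad\text{for all }W\in\mathcal W.\tag{5}$$

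**Step 3. Lyapunov analysis.** Let $\mathsf P$ be the reference kernel on pairs under the given policy, and let $\mu$ be the law of the sample $x$. By construction, $\mu\ge1/(\tau M)$ on $\mathsf X$ and $\gamma\mu\mathsf P\le\mu$. Jensen's inequality gives $\|\mathsf Pe\|_\mu\le\gamma^{-1/2}\|e\|_\mu$. Therefore $\langle e-\gamma\mathsf Pe,e\rangle_\mu\ge(1-\sqrt\gamma)\|e\|_\mu^2$.

Put $e_k=F(\cdot\,;W^k)-Q$. Given $x$ and the past, $\delta_k$ has mean $(e_k-\gamma\mathsf Pe_k)(x)$. By (5) and the nonexpansiveness of the projection,

$$\mathbb E\|W^{k+1}-W^\dagger\|^2\le\mathbb E\|W^k-W^\dagger\|^2-2\eta(1-\sqrt\gamma)\,\mathbb E\|e_k\|_\mu^2+\frac{36\eta R^3}{\sqrt m}+9\eta^2R^2.$$

Summing over $k$ gives

$$\frac{1-\sqrt\gamma}K\sum_{k<K}\mathbb E\|e_k\|_\mu^2\le\frac{3R^2}{\sqrt K}+\frac{18R^3}{\sqrt m}.$$

Finally, $\|e_k\|_\infty^2\le\tau M\|e_k\|_\mu^2$ and $1-\sqrt\gamma\ge1/(2\tau)$. Clipping cannot increase the error. This proves Theorem 2. ∎

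## C Proof of the Regret Bound

At most $N$ episodes begin within $N$ steps. Let $j^*$ be the phase containing episode $N$, so that $4^{j^*}\le4N$. For the analysis, let the algorithm run to the end of that phase. Steps 1–3 concern a fixed phase $j\le j^*$, with $T=4^j$. We repeatedly use

$$\sum_{h<\ell}\gamma^h\omega_hn_h\lambda_h\le\Xi\,2^{-j}.\tag{6}$$

Write $\hat J_j(\pi)=\mathcal J^\pi(\hat f_j)$. Write $X_j(\pi)=16\,\mathcal J^\pi(\beta(\Lambda;\cdot))$, where the matrix used at depth $h$ is the final matrix $\Lambda_h$ of phase $j$.

**Step 1. Two properties of the bonus.** Fix a depth and drop the subscript $h$. We claim that

$$\frac1T\sum_t\beta(\Gamma_t;x)\ge\beta(\Lambda;x)\ \text{ for all }x,\qquad\frac1T\sum_t\bar{\mathbb E}^{\pi_t}\beta(\Gamma_t;\cdot)\le2n\lambda.\tag{7}$$

Since $0\preceq\Sigma_t\preceq I$, induction gives $\lambda^2I\preceq\Gamma_t\preceq(1+\lambda^2)I$. Summing the recursion for $\Gamma_t$ yields

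$$\lambda\sum_{t=2}^{T+1}\Gamma_t+\Gamma_{T+1}-\Gamma_1=\lambda T\Lambda.$$

As $\Gamma_{T+1}\succeq\Gamma_1$, it follows that $\frac1T\sum_{t=1}^T\Gamma_t\preceq\Lambda$. By the Sherman–Morrison formula,

$$\beta(\Gamma;x)=\lambda\phi^\top(\Gamma+\lambda\phi\phi^\top)^{-1}\phi=\lambda\max_v\big\{2\langle v,\phi\rangle-v^\top(\Gamma+\lambda\phi\phi^\top)v\big\}.$$

This is convex and nonincreasing in $\Gamma$, which proves the first claim.

For the second claim, put $s_t=\lambda\operatorname{tr}(\Gamma_t^{-1}\Sigma_t)$. By Jensen's inequality,

$$\bar{\mathbb E}^{\pi_t}\beta(\Gamma_t;\cdot)\le\frac{s_t}{1+s_t}\le\log(1+s_t)\le\log\frac{\det(\Gamma_t+\lambda\Sigma_t)}{\det\Gamma_t}\le n\lambda+\log\frac{\det\Gamma_{t+1}}{\det\Gamma_t}.$$

The sum over $t$ is at most $nT\lambda+n\log(1+\lambda^{-2})$. Since $\log(1+\lambda^{-2})\le\lambda^{-1}\le T\lambda$, the claim follows.

**Step 2. PMD optimization error.** Let $Q_t$ be the exact action value that $\widehat Q_t$ estimates, and let $\epsilon_t=\|\widehat Q_t-Q_t\|_\infty$. For any policy $\pi$, the performance difference identity in the reference MDP reads

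$$\mathcal J^\pi(g_t)-\mathcal J^{\pi_t}(g_t)=\sum_{h<\ell}\gamma^h\,\bar{\mathbb E}^\pi\big\langle\pi(\cdot\mid B_h)-\pi_t(\cdot\mid B_h),\,Q_t(B_h,\cdot)\big\rangle.$$

On any sequence of gains in $[0,U_h]^A$, exponential weights with step $\kappa_h$ has regret at most $U_h\sqrt{T(\log A)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). We apply this at each superstate to the gains $\widehat Q_t$. Note that $\sum_h\gamma^hU_h=17\sum_h(h+1)\gamma^h\omega_h$, that $n_h\ge4A(h+1)$, and that $17\sqrt{(\log A)/2}\le8A$. Hence

$$\frac1T\sum_t\big[\mathcal J^\pi(g_t)-\mathcal J^{\pi_t}(g_t)\big]\le2\Xi2^{-j}+\frac{2\tau}T\sum_t\epsilon_t.$$

Substitute $g_t=\hat f_j+16\beta(\Gamma_t;\cdot)$ and apply (6) and (7). Simultaneously for all $\pi$,

$$\hat J_j(\pi)+X_j(\pi)\le\frac1T\sum_t\hat J_j(\pi_t)+\alpha_j,\qquad\alpha_j=34\,\Xi2^{-j}+\frac{2\tau}T\sum_t\epsilon_t.\tag{8}$$

Theorem 2 gives $2\tau\,\mathbb E\epsilon_t\le1/(2\sqrt N)\le2^{-j}$. Therefore $\mathbb E\alpha_j\le35\,\Xi2^{-j}$.

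**Step 3. Estimation error.** Condition on the earlier phases and on all simulated randomness in phase $j$. The policies $\pi_t$ and the matrices $\Lambda_h$ are then fixed, and the $T$ episodes are independent. The two parts of (3) give

$$\mathbb Ey_{t,h}=\Sigma_{t,h}w_h,\qquad\mathbb E\,y_{t,h}y_{t,h}^\top\preceq\gamma^{-(h+1)}\Sigma_{t,h}.$$

Thus $\Lambda_h(\hat w_h-w_h)$ has mean $-\lambda_h^2w_h$ and covariance at most $\lambda_h^2\Lambda_h$. Writing $v_h=(\hat w_h-w_h)^\top\Lambda_h(\hat w_h-w_h)$, we obtain

$$\mathbb Ev_h\le\lambda_h^2\|w_h\|_2^2+\lambda_h^2n_h\le2n_h\lambda_h^2.$$

Consider a pair $x$ of depth $h$, and let $u=\phi(x)^\top\Lambda_h^{-1}\phi(x)$. Then $|\hat f_{j+1}(x)-f(x)|\le\min\{1,\sqrt{uv_h}\}$. There are two cases.

- If $\lambda_hu\ge1$, then $1\le2\beta(\Lambda_h;x)$.
- If $\lambda_hu<1$, then $\sqrt{uv_h}\le\lambda_hu+v_h/(4\lambda_h)\le2\beta(\Lambda_h;x)+v_h/(4\lambda_h)$.

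Since $J(\pi)=\mathcal J^\pi(f)$, we get, simultaneously for all $\pi$,

$$|\hat J_{j+1}(\pi)-J(\pi)|\le\tfrac18X_j(\pi)+e_j,\qquad e_j=\sum_h\frac{\gamma^h\omega_hv_h}{4\lambda_h}.\tag{9}$$

By (6), $\mathbb Ee_j\le\Xi2^{-j-1}$. Both inequalities also hold for $j=-1$ if we define $X_{-1}=0$ and $e_{-1}=\tau$.

**Step 4. Induction over phases.** Define

$$\Delta(\pi)=\max_{\pi'}J(\pi')-J(\pi),\qquad G_j=\frac1T\sum_t\Delta(\pi_t),\qquad z_j=\sup_\pi\big\{X_j(\pi)-2\Delta(\pi)\big\}.$$

Then $z_j\ge0$ and $z_{-1}=0$. By (9),

$$|\hat J_j(\pi)-J(\pi)|\le\tfrac14\Delta(\pi)+\tfrac18z_{j-1}+e_{j-1}.$$

Insert this into both sides of (8). For all $\pi$,

$$X_j(\pi)-\tfrac54\Delta(\pi)+\tfrac34G_j\le\tfrac14z_{j-1}+2e_{j-1}+\alpha_j.$$

Take the supremum over $\pi$ and then expectations:

$$\mathbb E\big[z_j+\tfrac34G_j\big]\le\tfrac14\mathbb Ez_{j-1}+37\,\Xi2^{-j}.$$

By induction, the left side is at most $74\,\Xi2^{-j}$. In particular, $\mathbb EG_j\le99\,\Xi2^{-j}$.

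**Step 5. Combining the bounds.** The length of an episode has mean $\tau$ and is independent of the policy used in it. Since $\Delta\ge0$, (2) gives

$$R_N\le\tau\sum_{j\le j^*}4^j\,\mathbb EG_j+\tau\sqrt N\le99\,\tau\Xi\,2^{j^*+1}+\tau\sqrt N\le400\,\tau\Xi\sqrt N.$$

This proves Theorem 3. ∎

## D Proof of the Lower Bound

We hide a bandit with $q^d$ arms in a POMDP whose size does not depend on $q$. One group of states evaluates Lagrange polynomials at an unknown point $x\in[q]^d$. A second group penalizes every action sequence that is not an arm. Simulating integer matrix products by probabilistic automata is a classical device (see Blondel and Canterini, 2003).

**Step 1. A calculator.** Let $b=S-14$, and arrange the coordinates of $x$ into $A-7$ matrices of size $b\times b$. The calculator has $b+6$ nonnegative registers: a bank of $b$ registers, two scratch registers, and $y_+,y_-,y'_+,y'_-$. Initially $y_+=1$ and all others are zero. One action is called *stop*. The other $A-1$ actions, called *letters*, apply nonnegative linear maps:

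- Each of $A-7$ letters multiplies the bank by one of the matrices.
- Four letters respectively rotate all registers, swap the first two, add the first to the second, and erase the first.
- The letter *take* maps $(y_\pm,y'_\pm)$ to $(y'_\pm,0)$, and the letter *skip* maps it to $(y_\pm,0)$.

The rotation and the swap generate all permutations. So $O_S(1)$ letters suffice to add any register to any other, or to erase any register, leaving the rest unchanged.

To add $x_i$ times a source register to a target, copy the source into the appropriate bank register, apply the matrix containing $x_i$, add the appropriate bank register to the target, and erase the bank. To add $t$ times a register, for $t\in[q]$, use repeated doubling in the scratch registers and then erase them. This takes $O_S(\log q)$ letters.

Hence for each $(i,t)\in[d]\times[q]$ there is a block of letters, independent of $x$, that sets $y'_\pm=x_iy_\pm+ty_\mp$. Following this block by *take* multiplies $y_+-y_-$ by $x_i-t$. Following it by *skip* leaves $y_+-y_-$ unchanged.

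Concatenate all $dq$ blocks in a fixed order, each followed by *take* or *skip*. Call the resulting word *legal* if it contains exactly $d$ skips. All legal words have the same length $L_0$, and $L_0+1\le c(S,A)\,q\log q$.

For any word $w$ of letters, let $\mathrm{Sig}_x(w)$ be the final value of $y_+-y_-$. For a legal word it equals $\prod(x_i-t)$, taken over the pairs $(i,t)$ that are not skipped. This vanishes unless the skipped pairs are exactly the pairs $(i,x_i)$. Call that word $w_x$. The number $Y_x=\mathrm{Sig}_x(w_x)$ is a nonzero integer.

**Step 2. A checker.** Give the letters distinct digits in $\{1,\dots,A\}$, except that *take* and *skip* share a digit. Starting from $u=0$, update $u\leftarrow Au+\text{digit}$ after each letter. Then $u$ determines the digit string. Let $v$ count the skips.

The five registers $(1,u,u^2,v,v^2)$ evolve by nonnegative linear maps. Let $u_*$ be the common code of the legal words. Then

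$$\mathrm{Pen}(w)=(u-u_*)^2+(v-d)^2$$

is a linear form in these five registers. It is zero on legal words and at least one on all other words.

**Step 3. The POMDP.** The states are the $b+11$ registers together with *idle*, *win* and *lose*, for a total of $S$. The reward is $1$ in *win*, $0$ in *lose*, and $1/2$ elsewhere. The initial state is $y_+$ or the checker's constant register, with equal probability.

Let $G\ge1$ bound the column sums of all the maps above, for all $x$. Put $\vartheta=\min\{1-\rho,1/2\}$ and $\sigma=\vartheta/G$. Under a letter, the checker states move according to their map scaled by $\sigma$, and the calculator states according to their map scaled by $\sigma/G$. All remaining probability, from every state, goes to *idle*.

Under *stop*, a state $s$ moves to *win* with probability $1/2+\xi(s)$, and otherwise to *lose*. On a checker state, $\xi$ is $-2\delta'$ times that register's coefficient in $\mathrm{Pen}$. We set $\xi(y_\pm)=\pm2\delta/Y_x$, and $\xi=0$ elsewhere. Fix $\delta'>0$, independent of $N$, so small that $|\xi|\le\vartheta/2$ whenever $0\le\delta\le\delta'/2$.

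Any two rows of a transition matrix are within $\vartheta$ in total variation. The observation is constant, so beliefs contract by $\vartheta$ at each step. Thus the POMDP is $\rho$-filter stable.

If the first *stop* follows the word $w$, then *win* has probability $1/2+F_x(w)$, where

$$F_x(w)=\delta(\sigma/G)^{|w|}\,\mathrm{Sig}_x(w)/Y_x-\delta'\sigma^{|w|}\,\mathrm{Pen}(w).\tag{10}$$

Earlier rewards equal $1/2$. Later rewards in the episode are either $1/2$ or fair coins. Let $\pi(w)$ be the probability that $\pi$ begins with $w$ and then *stop*. Then

$$V_x^\pi=\frac\tau2+\sum_w\pi(w)\,\gamma^{|w|+1}F_x(w).$$

The first term of (10) is at most $\delta\sigma^{|w|}$ in absolute value. Hence $F_x(w)\le0$ for $w\ne w_x$, while $F_x(w_x)=\epsilon$, where $\epsilon=\delta(\sigma/G)^{L_0}$. It follows that

$$V_x^*-V_x^\pi\ge\gamma^{L_0+1}\epsilon\,\big(1-\pi(w_x)\big).\tag{11}$$

Let instance $0$ have $\delta=0$ and any fixed $x$. In that instance,

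$$V_0^*-V_0^\pi\ge\delta'\sum_{w\text{ illegal}}\pi(w)\,\gamma^{|w|+1}\sigma^{|w|}.\tag{12}$$

**Step 4. The information bound.** Choose $\delta$ so that $\epsilon^2=q^d/(96N)$. For large $N$ this satisfies $\delta\le\delta'/2$. If the regret $R_N(0)$ on instance $0$ exceeds $\sqrt{q^dN}$, the theorem holds, so assume it does not.

Let $N_x=\sum_{k<N}\pi_{(k)}(w_x)$. Since $\sum_xN_x\le N$, some $x$ has $\mathbb E_0N_x\le N/q^d$. Fix this $x$.

The only feedback whose law differs between instances $0$ and $x$ is the reward just after the first *stop* of an episode. An episode under $\pi$ reveals this reward for the word $w$ with probability at most $\pi(w)\gamma^{|w|+1}$, even with forced resets. Both means lie in $[1/4,3/4]$, so this reward contributes relative entropy at most $6(F_x(w)-F_0(w))^2$.

Apply the chain rule, and bound the sum over episodes by the sum over steps. By (10) and (12),

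$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_x)\le6\epsilon^2\,\mathbb E_0N_x+\frac{6\delta^2}{\delta'}R_N(0)\le\frac1{16}+O(N^{-1/2}).$$

The implied constant does not depend on the learner. For large $N$ the right side is at most $1/8$, so Pinsker's inequality gives $\mathbb E_xN_x\le N/2+N/4$. By (11),

$$R_N(x)\ge\gamma^{L_0+1}\epsilon N/4\ge\tfrac1{40}\,\gamma^{cq\log q}\sqrt{q^dN}.$$

This proves Theorem 4. ∎

## E Proofs for the Algorithm without Bonuses

**Growth of the concentrability coefficient.** Let $\tilde\pi^*$ be deterministic and let $\pi_0$ be uniform. At each pair of depth $\ell-1$ that $\tilde\pi^*$ visits, $\mu^{\tilde\pi^*}/\mu^{\pi_0}=A^\ell$. These pairs have total mass $(1-\gamma)\gamma^{\ell-1}$ under $\mu^{\tilde\pi^*}$. Hence $C_0\ge(1-\gamma)(\gamma A)^\ell$.

**Proof of Proposition 1.** We adapt the monotone improvement argument of Agarwal et al. (2021) to errors in $L^2$. Let $V_t$ be the value function of $\pi_t$, let $\mathsf P_t$ be its superstate kernel, and let $\|\cdot\|_t$ be the $L^2(\mu^{\pi_t})$ norm. Put $e_t=\widehat Q_t-\tilde Q^{\pi_t}$. Define two functions of the superstate by $u_t=\langle\pi_t,|e_t|\rangle$ and $G_t=\langle\pi_{t+1}-\pi_t,\widehat Q_t\rangle$. The mirror step ensures $G_t\ge0$.

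The step size gives $\pi_{t+1}\le\gamma^{-1/4}\pi_t$, and so $\mathsf P_{t+1}\le\gamma^{-1/4}\mathsf P_t$ entrywise. By the performance difference identity,

$$V_{t+1}-V_t\ge G_t-E_t,\qquad E_t=\gamma^{-1/4}\sum_{k\ge0}\big(\gamma^{3/4}\mathsf P_t\big)^ku_t.$$

As in Step 3 of Appendix B, $\mathsf P_t$ has operator norm at most $\gamma^{-1/2}$ for $\|\cdot\|_t$. Thus $\|E_t\|_t\le\gamma^{-1/4}\|e_t\|_t/(1-\gamma^{1/4})$.

Let $\mathrm{KL}_t=\mathrm{KL}(\tilde\pi^*\,\|\,\pi_t)$ at each superstate. The three-point inequality gives $\kappa\langle\tilde\pi^*-\pi_{t+1},\widehat Q_t\rangle\le\mathrm{KL}_t-\mathrm{KL}_{t+1}$. A second use of the performance difference identity yields

$$(1-\gamma)\big(\tilde V^{\tilde\pi^*}-\tilde V^{\pi_t}\big)\le\mathbb E_{\mu^{\tilde\pi^*}}\Big[\frac{\mathrm{KL}_t-\mathrm{KL}_{t+1}}\kappa+V_{t+1}-V_t\Big]+\mathbb E_{\mu^{\tilde\pi^*}}\big[E_t+u_t+|e_t|\big].$$

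The first term sums over $t$ to at most $(\log A)/\kappa+\tau$. By Cauchy–Schwarz, the second is at most $c'_\gamma\sqrt{C_t}\,\|e_t\|_t$, whose expectation is at most $c'_\gamma\sqrt{\bar C\varepsilon_K}$. Summing over $t<T$ and multiplying by $K\tau$ completes the proof. ∎
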